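# Separating High-dimensional Tensor Gaussian Graphical Models into Independent Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable methods for tensor Gaussian graphical models treat the $M$ modes as $M$ unrelated problems, and are known to attain certain convergence rates. We study when the statistical problem itself separates. We construct an invertible transformation that turns $n\ge2$ centered Gaussian tensors, together with independent noise, into $M$ data matrices. Their joint law approximates, in total variation, that of $M$ independent samples from ordinary Gaussian graphical models, each of the full oracle size. For fixed $M$, with all factors but the most complex one scaled to determinant one, the error is $O(\sqrt{R_1R_2/N})$. Here $N$ is the number of observed entries, and $R_1,R_2$ are the two largest mode complexities, measured by dimension and by the risk of a pilot estimator. When the error vanishes, the two models are asymptotically equivalent for every decision problem with bounded loss, and the posterior under any product prior factorizes asymptotically. For banded or unstructured precision matrices with bounded eigenvalues, and under mild size conditions, the bound gives the exact order of the Le Cam distance to the nearest product of mode-wise experiments. For sparse precision matrices it is exact up to logarithmic factors.

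**Keywords:** Asymptotic Equivalence; Graphical Models; Kronecker Covariance; Le Cam Distance; Tensor.

## 1 Introduction

Observations in neuroimaging, genomics and spatio-temporal studies often take the form of tensors $\mathbf X_i\in\mathbb R^{p_1\times\cdots\times p_M}$, $i=1,\ldots,n$. The tensor Gaussian graphical model describes their dependence by one precision matrix, and hence one graph, for each mode. All $M$ matrices act on the same $N=np_1\cdots p_M$ entries, so the likelihood couples them.

Most estimators handle this coupling by updating the modes in turn (Leng & Tang 2012, Yin & Li 2012, He et al. 2014, Lyu et al. 2019). Min, Mai & Zhang (2022), extending Zhou (2014), asked whether the modes can be treated separately without loss. They showed that $M$ parallel graphical lasso problems match the Frobenius norm rate of the cyclic methods. In their simulations the separable estimator was also close to an oracle that knows the other modes.

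A convergence rate answers this question for one loss, and only up to a constant. It does not determine the power of tests, the threshold for graph recovery, the shape of the posterior, or the joint behavior of conclusions about different modes. We therefore ask the question for all decision problems at once. The oracle for mode $m$ can whiten the other modes and obtain $N/p_m$ independent Gaussian vectors. These $M$ oracle samples are unobserved, and they are deterministic transformations of one another. Are the tensor data nevertheless equivalent to $M$ *independent* oracle samples?

We give three results, for fixed $M$, $n\ge2$ and the determinant normalization of Section 2.2.

1. An explicit transformation converts the tensor data into $M$ independent oracle samples, and back, with total variation error $O(\sqrt{R_1R_2/N})$. No part of the sample is lost. Any structure on the modes is allowed, provided pilot estimators with normalized risks at most $R_m$ exist, where $R_m\ge p_m$.

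2. Suppose that the eigenvalues are bounded and the two most complex modes have of order $k_1$ and $k_2$ free entries. The error is then $O(\sqrt{k_1k_2/N})$ for banded or unstructured matrices, with additional logarithmic factors for unknown sparse graphs. For example, two $q\times q\times q$ tensors suffice when the average degrees are $o(\sqrt q/\log q)$.

3. In these classes, under mild size conditions, every product of mode-wise experiments is at Le Cam distance at least $c\min\{1,\sqrt{k_1k_2/N}\}$ from the tensor model. Separation thus requires the *product* of the two largest parameter counts to be small relative to $N$.

Section 2 introduces the two experiments. Section 3 presents the transformation, states the theorems and relates them to earlier work. Section 4 gives examples. All proofs are in the Supplementary Materials that follow the references.

## 2 Background and Problem Set-up

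### 2.1 Notation

Throughout, $M\ge2$ is fixed, $n\ge2$ and $p_m\ge2$. Let $N=n\prod_mp_m$ and $n_m=N/p_m$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $|\cdot|$ the determinant. Total variation distance is $\mathrm{TV}(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$. Positive constants $c,C$ may change from line to line. They depend only on $M$ and, where it is used, on the eigenvalue bound $\kappa$ below.

For positive definite $A\in\mathbb R^{a\times a}$ and $B\in\mathbb R^{b\times b}$, let $\gamma_{A,B}$ be the matrix normal law on $\mathbb R^{a\times b}$ with density proportional to $\exp\{-\operatorname{tr}(AXBX^\top)/2\}$. We measure the error of a precision matrix up to scale by
$$\rho(\widehat\Omega,\Omega)=\min_{t>0}\big\|t\,\widehat\Omega^{1/2}\Omega^{-1}\widehat\Omega^{1/2}-I\big\|_F .$$
This quantity is unchanged by rescaling either argument, or by applying the same congruence to both.

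### 2.2 The Tensor Experiment and the Oracle Experiment

Let $\theta=(\Omega_1,\ldots,\Omega_M)$ range over a set $\Theta$ of tuples of positive definite matrices. We remove the scaling ambiguity by requiring
$$|\Omega_m|=1,\qquad m=2,\ldots,M. \tag{1}$$
This does not affect the graphs or the partial correlations.

In the *tensor experiment* $\mathcal T$, we observe independent tensors $\mathbf X_1,\ldots,\mathbf X_n$ with
$$\operatorname{vec}(\mathbf X_i)\sim \mathcal N\big(0,(\Omega_M\otimes\cdots\otimes\Omega_1)^{-1}\big).$$
In the experiment $\mathcal W_m$, we observe an $n_m\times p_m$ matrix with independent $\mathcal N(0,\Omega_m^{-1})$ rows. This is an ordinary Gaussian graphical model, and it is what $\mathcal T$ becomes when the other precision matrices are known. The *oracle experiment* $\mathcal W=\mathcal W_1\otimes\cdots\otimes\mathcal W_M$ consists of independent observations from all of them. Its law is denoted by $Q_\theta$.

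The deficiency of $(P_\theta)$ relative to $(Q_\theta)$ is $\inf_{\mathsf K}\sup_\theta\mathrm{TV}(\mathsf KP_\theta,Q_\theta)$, where the Markov kernel $\mathsf K$ does not depend on $\theta$. The Le Cam distance $\Delta$ is the larger of the two deficiencies (Le Cam 1986). For any loss with values in $[0,1]$, the Bayes risks and the minimax risks of two experiments differ by at most $\Delta$.

## 3 Proposed Method

### 3.1 The Singular Vector Exchange

Let $r=\min(a,b)$. Almost every $X\in\mathbb R^{a\times b}$ has a unique factorization $X=V_XT_X$ of the following kind. The matrix $V_X\in\mathbb R^{a\times r}$ has orthonormal columns. The matrix $T_X\in\mathbb R^{r\times b}$ has orthogonal rows of strictly decreasing length and a positive first column. Thus $V_X$ holds the left singular vectors. Define
$$\mathsf S(X,G)=(V_XT_G,\;V_GT_X),$$
and let $\mathsf S$ be the identity on the null set where a factorization fails. Then $\mathsf S$ is its own inverse.

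Applied to a data matrix and a noise matrix, this exchange sends the row dependence to one output and the column dependence to the other.

**Lemma 1.** *Suppose that $|A|=1$ and $\|A-I\|\le c_0=10^{-3}$. Let $h=\|A-I\|_F$ and $\rho=\rho(I,B)$. If $(X,G)\sim\gamma_{A,B}\otimes\gamma_{I,I}$, then the total variation distance between the law of $\mathsf S(X,G)$ and $\gamma_{A,I}\otimes\gamma_{I,B}$ is at most*
$$C\big\{h\rho+(h+h^2)\sqrt{b/a}+a^{-1/2}\big\},$$
*where $C$ is an absolute constant.*

Simply treating $A$ as the identity would require $h\sqrt b\to0$. When $A$ is the error left by a pilot estimator, $h^2b$ is typically at least of the order of the number of estimated parameters, so that requirement fails. The lemma allows $h^2b$ to diverge. It uses the fact that the ordered singular values of two independent Gaussian matrices are very close.

Given a pilot value $\widehat\theta$, scaled so that $|\widehat\Omega_m|=1$ for all $m$, we define a transformation $F_{\widehat\theta}$ of a batch of tensors.

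- (a) Multiply each tensor along mode $m$ by $\widehat\Omega_m^{1/2}$, for every $m$.
- (b) For $m=1,\ldots,M-1$, arrange all mode-$m$ fibers of the current batch as the rows of a matrix $X$. Draw an independent standard Gaussian matrix $G_m$ of the same size. Set $(X,Z_m)\leftarrow\mathsf S(X,G_m)$, and fold $X$ back into tensors.
- (c) Let $Z_M$ be the matrix of mode-$M$ fibers of the final batch. Return $Z_m\widehat\Omega_m^{-1/2}$, $m=1,\ldots,M$.

**Algorithm 1** Separation of a tensor sample

1. **Input:** Split the tensors into batches $\mathbf X'$ and $\mathbf X''$ of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$.
2. **First pass:** Compute a pilot $\widehat\theta$ from $\mathbf X'$. Apply $F_{\widehat\theta}$ to $\mathbf X''$ to obtain $Y''=(Y''_1,\ldots,Y''_M)$.
3. **Second pass:** Compute a pilot $\widetilde\theta$ from $Y''$. Apply $F_{\widetilde\theta}$ to $\mathbf X'$ to obtain $Y'$.
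4. **Output:** For each $m$, stack $Y'_m$ and $Y''_m$ into $Y_m\in\mathbb R^{n_m\times p_m}$.

The algorithm is a bijection from the data and the noise to $(Y_1,\ldots,Y_M)$. Indeed, $Y''$ determines $\widetilde\theta$, so the second pass can be undone. This recovers $\mathbf X'$ and $\widehat\theta$, so the first pass can be undone. Each exchange takes two thin singular value decompositions, or $O(Np_m)$ operations.

### 3.2 Theoretical Properties

The accuracy of Algorithm 1 is measured by
$$\varepsilon=\sup_{\theta\in\Theta}\mathrm{TV}\big(\text{law of }(Y_1,\ldots,Y_M)\text{ under }\theta,\;Q_\theta\big).$$
Since the algorithm is invertible, $\Delta(\mathcal T,\mathcal W)\le\varepsilon$. We use one general condition and one concrete family of models.

**Condition (C1).** *Pilot Accuracy. There are numbers $\alpha\ge0$ and $R_1\ge\cdots\ge R_M$, with $R_m\ge p_m$, such that the following holds for every $\theta\in\Theta$. The pilot $\widehat\theta$, computed from $n'$ tensors, satisfies*
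$$\mathrm E\{n_m\rho^2(\widehat\Omega_m,\Omega_m)1_{\mathcal A}\}\le R_m,\qquad m=1,\ldots,M,$$
*for some event $\mathcal A$ of probability at least $1-\alpha$. The same holds for $\widetilde\theta$ when it is computed from the oracle experiment with $n''$ in place of $n$.*

**Condition (C2).** *Graphical Classes. We have $\Theta=\Theta_1\times\cdots\times\Theta_M$. For a constant $\kappa>1$ and integers $1\le d_m<p_m$, the set $\Theta_m$ consists of all matrices with eigenvalues in $[1/\kappa,\kappa]$ that satisfy (1) and belong to a class chosen for that mode from the following two.*

- *Banded: $[\Omega_m]_{ij}=0$ for $|i-j|>d_m$. Put $\ell_m=1$. The choice $d_m=p_m-1$ leaves the mode unstructured.*
- *Sparse: the graph has at most $p_md_m$ edges, in unknown positions. Put $\ell_m=\log(ep_m/d_m)$.*

*Put $k_m=p_md_m$. The modes are labeled so that $k_1\ell_1\ge\cdots\ge k_M\ell_M$.*

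**Theorem 1.** *Under Condition (C1),*
$$\Delta(\mathcal T,\mathcal W)\le\varepsilon\le C\sqrt{\frac{R_1R_2}{N}}+2\alpha .$$

**Theorem 2.** *Under Condition (C2), there are pilots, computed separately for each mode, for which*
$$\Delta(\mathcal T,\mathcal W)\le\varepsilon\le C\min\left\{1,\sqrt{\frac{k_1\ell_1\,k_2\ell_2}{N}}\right\}.$$
*The pilots can be taken to solve convex programs if $\ell_m$ is redefined as $\log N$ for the sparse modes.*

**Theorem 3.** *Suppose that Condition (C2) holds, that $p_1\ge C_*$, and that $n_m\ge C_*\log p_m$ for $m=1,2$, where $C_*$ is a sufficiently large constant. For any experiments $\mathcal E_m$ indexed by $\Theta_m$,*
$$\Delta(\mathcal T,\mathcal E_1\otimes\cdots\otimes\mathcal E_M)\ge c\min\left\{1,\sqrt{\frac{k_1k_2}{N}}\right\}.$$

When modes 1 and 2 are banded or unstructured, Theorems 2 and 3 agree up to constants. Under the size conditions of Theorem 3, the model then separates asymptotically if and only if $k_1k_2/N\to0$. For sparse modes a factor $\sqrt{\ell_1\ell_2}$ remains between the bounds, and we have not closed this gap. We also do not treat $n=1$.

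The proof of Theorem 3 identifies what separation loses. Tensor data carry information about products of edge weights from two modes. This information improves a joint confidence ellipsoid in a way that even $M$ independent oracles cannot reproduce. The theorem does not preclude rate-optimal estimation of a single mode beyond the threshold.

The next result spells out the statistical meaning of a small $\varepsilon$.

**Corollary 1.** *Let $\Theta=\Theta_1\times\cdots\times\Theta_M$.*

*(i) Apply any $M$ procedures to $Y_1,\ldots,Y_M$ separately. The joint law of their outputs is within $\varepsilon$ of their joint law on independent oracle samples.*

*(ii) For any loss in $[0,1]$ that concerns $\Omega_m$ alone, the minimax risks in $\mathcal T$ and $\mathcal W_m$ differ by at most $\varepsilon$.*

*(iii) For any prior $\pi=\pi_1\otimes\cdots\otimes\pi_M$, let $\pi_m(\cdot\mid Y_m)$ be the posterior computed in $\mathcal W_m$. Averaging over the prior, the data and the noise,*
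$$\mathrm E\,\mathrm{TV}\Big(\pi(\cdot\mid\mathbf X_1,\ldots,\mathbf X_n),\ \bigotimes_m\pi_m(\cdot\mid Y_m)\Big)\le2\varepsilon .$$

Theorem 1 does not assume bounded eigenvalues. Combined with a result of He & Cheng (2026), it covers the whole tensor normal model.

**Corollary 2.** *Let $\Theta$ contain all positive definite tuples satisfying (1), with $p_1\ge\cdots\ge p_M$ and $n\ge4$. If $p_1p_2/\sqrt N\to0$, then the pilots can be chosen so that $\varepsilon\to0$. Under the size conditions of Theorem 3, $\Delta(\mathcal T,\mathcal W)\to0$ only if $p_1p_2/\sqrt N\to0$.*

### 3.3 Connection with existing approaches

Zhou (2014), Lyu et al. (2019) and Min et al. (2022) bound the errors of particular sparse estimators. Franks et al. (2026) and He & Cheng (2026) do so for the maximum likelihood estimator, without eigenvalue assumptions. Xia & Li (2017) and Lyu et al. (2019) develop edge tests by analyses specific to matrix or tensor data. When $\varepsilon\to0$, Corollary 1 instead transfers every guarantee in probability from the vector model, with its constants. Examples are the confidence intervals of Ren et al. (2015) and the false discovery rate control of Liu (2013), each under its own assumptions at sample size $n_m$.

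The closest structural result is due to McCormack & Hoff (2023). They show that determinant normalization gives an orthogonal parameterization, and obtain asymptotic independence of efficient factor estimates in fixed dimension. Theorem 3 shows that orthogonality is not enough for separation when the dimensions grow. Dartois et al. (2018) study joint moments of the Gram matrices of a random tensor. We know of no earlier bound on the Le Cam distance between the high-dimensional tensor model and a product experiment.

Several tools are borrowed. The use of two batches to turn a local equivalence into a global one follows Nussbaum (1996). Concentration on the orthogonal group is standard in random matrix theory (Anderson et al. 2010). The lower bound builds on the classical comparison of normal experiments through their covariances (Hansen & Torgersen 1974). The main new ingredient is Lemma 1, which needs no normal approximation to the sample covariance matrices and allows $p_m>n_m$.

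## 4 Examples

Table 1 evaluates Theorems 2 and 3 for large $q$, with bounded eigenvalues.

| Dimensions | Precision matrices | Upper bound | Lower bound |
|---|---|---|---|
| $q\times q$ | bandwidth $d$ | $d/\sqrt n$ | same |
| $q\times q\times q$ | bandwidth $d$ | $d/\sqrt{nq}$ | same |
| $q\times q\times q$ | at most $qd$ edges | $d\log(eq/d)/\sqrt{nq}$ | $d/\sqrt{nq}$ |
| $M$ modes of size $q$ | unstructured | $1/\sqrt{nq^{M-4}}$ | same |
| $q\times5\times5$, $n\ge C\log q$ | at most $qd$ edges on mode 1, others unstructured | $\sqrt{d\log(eq/d)/n}$ | $\sqrt{d/n}$ |

Table 1: Bounds on $\Delta(\mathcal T,\mathcal W)$, up to constants and truncation at one.

The order of the tensor matters. With a bounded number of observations, square matrix data do not separate even when both precision matrices are tridiagonal. Two cubic tensors of order three separate for bandwidths $o(\sqrt q)$. Two of order five separate with no sparsity at all. The last row is a partially sparse model, and it allows $q$ to be nearly exponential in $n$.

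# Supplementary Materials

## A Theoretical Analysis

We use the following known results.

**(F1)** If a probability measure on a convex subset of $\mathbb R^k$ has density $e^{-f}$ with $\nabla^2f\succeq I$, then $\operatorname{Var}g\le\mathrm E\|\nabla g\|^2$ (Brascamp & Lieb 1976). If it also has mean zero, then the expectation of any convex function is at most its expectation under $\mathcal N(0,I)$ (Hargé 2004).

**(F2)** The group $SO(a)$ with the Frobenius metric has Ricci curvature $(a-2)/4$. If $\mathrm{Ric}+\operatorname{Hess}f\ge\lambda>0$, then the probability measure proportional to $e^{-f}dU$ satisfies $\operatorname{Var}g\le\lambda^{-1}\mathrm E\|\nabla g\|_F^2$. This is the Bakry–Émery criterion (Anderson et al. 2010, Section 4.4 and Appendix F). The Euclidean gradient may be used as an upper bound for the Riemannian one.

**(F3)** If $G\in\mathbb R^{a\times b}$ is standard Gaussian, then $\|GG^\top-bI\|\le4(a+\sqrt{ab})$ with probability at least $1-2e^{-a/2}$. This follows from the extreme singular value bounds of Davidson & Szarek (2001, Theorem II.13), with deviation $\sqrt a$.

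**(F4)** Let $x$ be the Euclidean norm of the vector of eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Then $\mathrm{TV}\{\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\}$ lies between $\min(1,x)/100$ and $3x/2$ (Devroye et al. 2018, Theorem 1.1).

### A.1 Proof of Lemma 1

Put $H=A-I$ and $\delta=(h+h^2)\sqrt{b/a}$. We may assume $a\ge4$ and $\delta\le c_0$, since otherwise the bound is trivial. Multiplying $X$ by a positive constant multiplies the second output of $\mathsf S$ by that constant and leaves the first unchanged. We may therefore rescale $B$ so that $\rho=\|B^{-1}-I\|_F$. Since $\log|I+H|=0$, we also have $0\le\operatorname{tr}H\le h^2$.

For a symmetric $a\times a$ matrix $D$, define
$$\phi(D)=\log\mathrm E_U\exp\{-\operatorname{tr}(U^\top HUD)/2\},$$
where $U$ is Haar distributed on $O(a)$. The function $\phi$ is convex and depends only on the eigenvalues of $D$. Some reflection commutes with $H$, so $U$ may equally be taken Haar on $SO(a)$. Consider the convex set
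$$\mathcal D=\{D:\|D-bI\|\le9(a+\sqrt{ab})\}.$$

*Step 1. The Hessian of $\phi$.* We show that, for symmetric $W$,
$$0\le\nabla^2\phi(D)[W,W]\le\beta\|W\|_F^2\quad\text{on }\mathcal D,\qquad\beta=256h^2/a^2. \tag{A.1}$$

Let $f(U)=\operatorname{tr}(U^\top HUD)/2$. Along the geodesic $Ue^{t\Xi}$, with $\Xi$ antisymmetric, the second derivative of $f$ at zero is $-\frac12\operatorname{tr}([\Xi,U^\top HU][\Xi,D])$. Its absolute value is at most
$$2\|H\|\,\|D-bI\|\,\|\Xi\|_F^2\le18a\big(\|H\|+h\sqrt{b/a}\big)\|\Xi\|_F^2\le\frac a{16}\|\Xi\|_F^2 .$$
Since $(a-2)/4\ge a/8$, (F2) applies with $\lambda=a/16$.

To compute moments under the measure proportional to $e^{-f}dU$, we may take $H$ diagonal. Changing the signs of any two rows of $U$ then preserves the measure, so $\mathrm EU=0$. Applying (F2) to linear functions gives $\mathrm E[Uw]_i^2\le16\|w\|^2/a$ for every vector $w$. Hence $\mathrm E\|HUW\|_F^2\le16h^2\|W\|_F^2/a$. The function $\operatorname{tr}(U^\top HUW)$ has gradient $2HUW$, so a second application of (F2) gives
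$$\nabla^2\phi(D)[W,W]=\tfrac14\operatorname{Var}\operatorname{tr}(U^\top HUW)\le\frac{16}a\,\mathrm E\|HUW\|_F^2\le\beta\|W\|_F^2 .$$

*Step 2. The singular values carry little information about $A$.* Let $\psi(G)=\phi(GG^\top)$. We show that, for standard Gaussian $G$,
$$\mathrm Ee^{\psi(G)}=1,\qquad\big(\mathrm Ee^{\psi(G)/2}\big)^2\ge1-C\delta^2. \tag{A.2}$$

Because $|A|=1$, the function $e^\psi$ is the density of $U^\top Y$ relative to $\gamma_{I,I}$, where $Y=A^{-1/2}G$ and $U$ is an independent Haar matrix. This gives the first identity. The norm $\|\nabla\psi\|_F$ is invariant under left rotations. Thus (F1), applied to $e^{\psi/2}$, yields
$$1-\big(\mathrm Ee^{\psi(G)/2}\big)^2\le\tfrac14\mathrm E\|\nabla\psi(Y)\|_F^2,\qquad\nabla\psi(Y)=2\nabla\phi(YY^\top)Y .$$

On the event in (F3), we have $\|YY^\top-bI\|\le8(a+\sqrt{ab})+2bh$. Since $bh\le c_0\sqrt{ab}$, it follows that $YY^\top\in\mathcal D$. As $Y$ has rank $r=\min(a,b)$, on this event
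$$\|Y\|^2\le C(a+b),\qquad\|Y\|_F^2\le Cab,$$
$$\|YY^\top-bI\|_F^2\le81r(a+\sqrt{ab})^2+(a-r)b^2\le Ca^2b .$$
Now $\nabla\phi(bI)=-(\operatorname{tr}H)I/(2a)$. By (A.1),
$$\|\nabla\psi(Y)\|_F\le\frac{h^2}a\|Y\|_F+2\beta\|YY^\top-bI\|_F\|Y\|\le Ch^2\Big(\sqrt{\frac ba}+\frac ba\Big)\le C\delta .$$

Outside this event we use $\|\nabla\phi\|\le\|H\|/2$, which holds everywhere. By the Cauchy–Schwarz inequality, the contribution to $\mathrm E\|\nabla\psi(Y)\|_F^2$ is at most $Ch^2ab\,e^{-a/4}\le C\delta^2$. This proves (A.2).

*Step 3. The exchanged parts are close.* Let $Z\sim\gamma_{I,B}$ and $G\sim\gamma_{I,I}$ be independent. Let $D_1$ and $D_0$ be the matrices $T_ZBT_Z^\top$ and $T_GT_G^\top$, padded with zeros to size $a\times a$. We show that
$$\mathrm E\|D_1-D_0\|_F^2\le16(a^2\rho^2+ab). \tag{A.3}$$

Write $\Lambda(\cdot)$ for the diagonal matrix of decreasing eigenvalues, so that $D_0=\Lambda(GG^\top)$. The matrix $G'=ZB^{1/2}$ is standard Gaussian. Put $\tau=\operatorname{tr}(I-B^{-1})$ and
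$$\Gamma=ZBZ^\top-ZZ^\top-\tau I=G'(I-B^{-1})G'^\top-\tau I .$$
The entries of $\Gamma$ have mean zero, with variance $2\rho^2$ on the diagonal and $\rho^2$ off it. Hence $\mathrm E\|\Gamma\|_F^2=a(a+1)\rho^2$.

Conjugating by an orthogonal completion of $V_Z$ gives
$$\|D_1-\Lambda(ZZ^\top)-\tau I\|_F=\|\Gamma\|_F .$$
The Hoffman–Wielandt inequality gives
$$\|\Lambda(ZZ^\top)+\tau I-\Lambda(G'G'^\top)\|_F\le\|\Gamma\|_F .$$
Each ordered singular value is 1-Lipschitz, so the $i$th eigenvalue $\lambda_i$ of $GG^\top$ satisfies $\|\nabla\lambda_i\|_F^2\le4\lambda_i$. By (F1),
$$\mathrm E\|\Lambda(G'G'^\top)-D_0\|_F^2=2\sum_i\operatorname{Var}\lambda_i\le8ab .$$
The triangle inequality now gives (A.3).

*Step 4. The Hellinger affinity.* Under a law that is invariant under left rotations, $V_X$ is uniform and independent of $T_X$. Let $\Pi$ be the law of four independent variables $(V,V',T,T')$, where $V,V'$ are uniform and $T,T'$ are distributed as $T_Z,T_G$. Under $\Pi$,
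$$(VT,V'T')\sim\gamma_{I,B}\otimes\gamma_{I,I},\qquad\mathsf S(VT,V'T')=(VT',V'T)\sim\gamma_{I,I}\otimes\gamma_{I,B}.$$
Since $|A|=1$, the two laws in the lemma have the following densities relative to $\Pi$ in these coordinates:
$$\exp\{-\operatorname{tr}(HVTBT^\top V^\top)/2\}\quad\text{and}\quad\exp\{-\operatorname{tr}(HVT'T'^\top V^\top)/2\}.$$
Integrating over $V$ shows that their Hellinger affinity is $\mathrm{Aff}=\mathrm E\exp\phi\{(D_0+D_1)/2\}$.

By (A.1), $\mathrm{Aff}\ge\mathrm E(uw)$, where
$$u=e^{\{\phi(D_0)+\phi(D_1)\}/2},\qquad w=1\{D_0,D_1\in\mathcal D\}\,e^{-\beta\|D_1-D_0\|_F^2/8}.$$
The matrices $D_0$ and $D_1$ have the eigenvalues of the independent matrices $GG^\top$ and $G'G'^\top$. Therefore (A.2) gives $\mathrm Eu^2=1$ and $1-\mathrm Eu\le C\delta^2$. By (F3) and (A.3),
$$\mathrm E(1-w)\le4e^{-a/2}+C(h^2\rho^2+h^2b/a).$$
For $w\in[0,1]$ we have $u(1-w)\le\frac12(u-1)^2+\frac32(1-w)$. Consequently
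$$1-\mathrm{Aff}\le2(1-\mathrm Eu)+\tfrac32\mathrm E(1-w)\le C(\delta^2+h^2\rho^2+a^{-1}).$$
The lemma follows from $\mathrm{TV}\le\sqrt{2(1-\mathrm{Aff})}$. □

### A.2 Proof of Theorem 1

First fix a pilot value, and apply $F_{\widehat\theta}$ to a batch with $N'\in[N/3,N]$ entries. Put
$$A_m=\widehat\Omega_m^{-1/2}\Omega_m\widehat\Omega_m^{-1/2},\qquad\rho_m=\rho(\widehat\Omega_m,\Omega_m),\qquad r_m=n_m\rho_m^2,\qquad\bar r_m=\sum_{j>m}r_j .$$
After step (a), the batch has precision factors $A_1,\ldots,A_M$, and $|A_j|=1$ for $j\ge2$.

Suppose that $\rho_j\le c_0/(4M)$ for all $j\ge2$. Then $\|\log A_j-tI\|_F\le2\rho_j$ for some real $t$. Since $\log A_j$ has trace zero, $\|\log A_j\|_F\le2\rho_j$.

Consider the $m$th exchange, and suppose that the earlier exchanges produced exactly their target laws. Its input then has law $\gamma_{A,A_m}$, independently of $Z_1,\ldots,Z_{m-1}$. Here $a=N'/p_m$, $b=p_m$, and $A=I\otimes A_M\otimes\cdots\otimes A_{m+1}$ up to the ordering of the rows. The matrix $\log A$ is a sum of one term for each $j>m$. These terms are orthogonal, because each $\log A_j$ has trace zero. Hence
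$$\|\log A\|\le2\sum_{j>m}\rho_j\le\frac{c_0}2,\qquad\|\log A\|_F^2=\sum_{j>m}\frac a{p_j}\|\log A_j\|_F^2\le\frac{4\bar r_m}{p_m}.$$
It follows that $|A|=1$, $\|A-I\|\le c_0$ and $h^2\le16\bar r_m/p_m$.

By Lemma 1, the exchange replaces $A_m$ by $I$ in the batch and produces an independent $Z_m\sim\gamma_{I,A_m}$, up to an error of
$$\frac C{\sqrt N}\Big(\sqrt{r_m\bar r_m}+\sqrt{p_m\bar r_m}+\bar r_m+\sqrt{p_m}\Big). \tag{A.4}$$
Measurable maps do not increase total variation, so these errors add over $m<M$. Under the final target law the $Z_m$ are independent, and the rows of $Z_m\widehat\Omega_m^{-1/2}$ are independent $\mathcal N(0,\Omega_m^{-1})$ vectors.

Now let the pilot be random, independent of the batch, and as in (C1). We have $\mathrm E(r_m1_{\mathcal A})\le R_1$, $\mathrm E(\bar r_m1_{\mathcal A})\le MR_2$ and $p_m\le R_1$. By the Cauchy–Schwarz inequality, the expectation of (A.4) over $\mathcal A$ is at most $C\sqrt{R_1R_2/N}$. For $j\ge2$, Markov's inequality gives
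$$P\{\mathcal A,\ \rho_j>c_0/(4M)\}\le C\sqrt{R_jp_j/N}\le C\sqrt{R_1R_2/N}.$$
One pass therefore has average error at most $\varepsilon_0=C\sqrt{R_1R_2/N}+\alpha$.

After the first pass, the law of $(\mathbf X',Y'')$ is within $\varepsilon_0$ of the law under which $Y''$ is an exact oracle sample independent of $\mathbf X'$. Under that law, $\widetilde\theta$ satisfies (C1) and is independent of $\mathbf X'$. The second pass then brings $(Y',Y'')$ within $\varepsilon_0$ of two independent oracle samples. Thus $\varepsilon\le2\varepsilon_0$. □

### A.3 Proof of Theorem 2

We may assume $k_1\ell_1k_2\ell_2\le c'N$ for a small constant $c'$, since $\varepsilon\le1$. Then $\ell_m\le c'n_m$ for all $m$. We verify (C1) by a standard argument of the type in Rothman et al. (2008).

Fix $m$. Let $S$ be the average outer product of the $\nu\ge cn_m$ mode-$m$ fibers in the pilot batch. For oracle data, use the rows of the $m$th matrix. In both cases $S$ is distributed as $\nu^{-1}\sum_{i\le\nu}w_iy_iy_i^\top$, with independent $y_i\sim\mathcal N(0,\Omega_m^{-1})$ and deterministic $w_i\in[\kappa^{1-M},\kappa^{M-1}]$. Thus $\mathrm ES=\Omega_*^{-1}$, where $\Omega_*$ is a multiple of $\Omega_m$ with eigenvalues in $[\kappa^{-M},\kappa^M]$. By Bernstein's inequality, the entries of $\xi=S-\mathrm ES$ satisfy
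$$P(|\xi_{ij}|>x)\le2\exp\{-c\nu\min(x^2,x)\}. \tag{A.5}$$

Let $\widehat\Omega$ minimize $\operatorname{tr}(S\Omega)-\log|\Omega|$ over the banded or sparse matrices of the given class with eigenvalues in $[\kappa^{-M},\kappa^M]$, with no determinant constraint. Put $D=\widehat\Omega-\Omega_*$. Strong convexity of $-\log|\cdot|$ gives
$$c\|D\|_F^2\le|\operatorname{tr}(\xi D)| .$$
The matrix $D$ has at most $5k_m$ nonzero entries. So, for any $t>0$,
$$c\|D\|_F^2\le5k_mt+\sum(\xi_{ij}^2-t)_+ ,$$
where the sum is over the positions allowed by the class. In either class there are at most $3k_me^{\ell_m}$ such positions.

Take $t=C\ell_m/\nu$. Integrating (A.5) gives
$$\mathrm E(\xi_{ij}^2-t)_+\le\frac C\nu\big(e^{-c\nu t}+e^{-c\nu}\big)\le\frac{Ce^{-\ell_m}}\nu .$$
Hence $\mathrm E\|D\|_F^2\le Ck_m\ell_m/\nu$. Since $\rho(\widehat\Omega,\Omega_m)\le\kappa^M\|D\|_F$, Condition (C1) holds with $R_m=Ck_m\ell_m$ and $\alpha=0$. Theorem 1 gives the bound.

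The program for a banded mode is convex. For a sparse mode with $\ell_m=\log N$, drop the sparsity constraint and add the penalty $\lambda\sum_{i\ne j}|\Omega_{ij}|$, with $\lambda=C\sqrt{\log N/\nu}$. By (A.5), $\max_{ij}|\xi_{ij}|\le\lambda$ with probability at least $1-1/N$. On this event, comparing the objective at $\widehat\Omega$ and $\Omega_*$ gives
$$c\|D\|_F^2\le2\lambda\sum_{[\Omega_*]_{ij}\ne0}|D_{ij}|\le2\lambda\sqrt{3k_m}\,\|D\|_F .$$
So (C1) again holds with $R_m=Ck_m\ell_m$, now with $\alpha=M/N$, which is absorbed in the bound. □

### A.4 Proof of Theorem 3

It suffices to prove the bound for $\mathcal W$. To see this, let $\mathcal E=\bigotimes_m\mathcal E_m$. Fixing $\Omega_j=I$ for all $j\ne m$ reduces $\mathcal T$ to $\mathcal W_m$ and $\mathcal E$ to $\mathcal E_m$. Hence $\Delta(\mathcal W_m,\mathcal E_m)\le\Delta(\mathcal T,\mathcal E)$. Taking products of kernels and using the triangle inequality gives $\Delta(\mathcal T,\mathcal W)\le(M+1)\Delta(\mathcal T,\mathcal E)$.

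We construct a prior and a decision problem whose Bayes values in $\mathcal T$ and $\mathcal W$ differ. Below, $c_1$ is a small constant, and $C_*$ is chosen after $c_1$. Until the last sentence of the proof, the constants $c,C$ do not depend on either of them.

*Step 1. A submodel.* Put
$$j_1=\min\{\lceil k_1/4\rceil,\lfloor c_1N\rfloor\},\qquad j_2=\min\{\lceil k_2/4\rceil,\lfloor c_1N/j_1\rfloor\},\qquad\zeta^2=j_1j_2/N .$$
For $C_*$ large, $j_1$ is as large as we wish and $j_2\ge1$. Using also $k_1k_2\ge p_m$, we have
$$\min\Big\{\frac{k_1k_2}{16N},\frac{c_1}2\Big\}\le\zeta^2\le c_1,\qquad\frac1{n_m}\le16\zeta^2\quad(m=1,2). \tag{A.6}$$

For $m=1,2$, let $d=\min\{d_m,\lceil4j_m/p_m\rceil\}$. Form $\lfloor p_m/(d+1)\rfloor$ disjoint blocks of $d+1$ consecutive indices. There are at least $\lceil p_md/4\rceil\ge j_m$ edges within these blocks, and we select $j_m$ of them. For a selected edge $e$, let $L_e$ be the symmetric matrix with ones in the two positions of $e$ and zeros elsewhere. For $u=(u_1,u_2)\in\mathbb R^{j_1}\times\mathbb R^{j_2}$, define
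$$H_m=H_m(u_m)=n_m^{-1/2}\sum_eu_{m,e}L_e,\qquad\text{so that}\quad\|H_m\|_F^2=2\|u_m\|^2/n_m .$$
Choose $\eta\in(0,1/4]$ with $(1+\eta)/(1-\eta)\le\kappa$, and let $K=\{u:\|H_1\|\le\eta,\ \|H_2\|\le\eta\}$. For $u\in K$, set
$$\Omega_1=I+H_1,\qquad\Omega_2=e^s(I+H_2),\qquad s=-p_2^{-1}\log|I+H_2|,$$
and $\Omega_m=I$ for $m>2$. These parameters lie in $\Theta$ for either class in (C2), and they determine $u$.

*Step 2. A prior that cancels the determinants.* Let
$$\pi(du)\propto1_K(u)\,e^{-3\|u\|^2/2}\,|I+H_1|^{-n_1/2}|I+H_2|^{-n_2/2}\,du .$$
Under $\pi$, the vectors $u_1$ and $u_2$ are independent. The Hessian of the negative log-density is at least $\{3-(1-\eta)^{-2}\}I\succeq I$. Conjugating $H_m$ by a diagonal sign matrix preserves $\pi$, so $\pi$ has mean zero. Both parts of (F1) therefore apply. In particular, $\mathrm E\|u_m\|^2\le j_m$.

For standard Gaussian $u$ and a unit vector $x$, the variable $x^\top H_mx$ has variance at most $2/n_m$. Each block has size at most $2+4j_m/p_m$. A union bound over a $1/4$-net of the unit sphere of each block, followed by (F1), gives
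$$\mathrm E_\pi\|H_m\|\le C\sqrt{c_1+n_m^{-1}\log p_m}\le\eta/4 .$$
Also $\operatorname{Var}_\pi\|H_m\|\le2/n_m$. With $K_0=K/2$, Chebyshev's inequality and (A.6) give
$$\pi(K_0^c)\le C\zeta^2. \tag{A.7}$$

We next remove the factor $e^s$. Since $H_2(v)$ has trace zero, the derivative of $s$ in direction $v$ is
$$-p_2^{-1}\operatorname{tr}\big[\{(I+H_2)^{-1}-I\}H_2(v)\big].$$
Hence $\|\nabla s\|\le4\|u_2\|/N$, and $\operatorname{Var}_\pi s\le16j_2/N^2$. By (F4), replacing $s$ by its prior mean changes the joint law of $u$ and the data, in either experiment, by at most
$$C\sqrt{N\operatorname{Var}_\pi s}\le C\zeta/\sqrt{j_1}. \tag{A.8}$$
After this replacement and a fixed rescaling of the data, we have $\Omega_2=I+H_2$. Steps 3 and 4 concern these modified experiments.

*Step 3. The posteriors.* The determinants in the prior cancel those in both likelihoods. In $\mathcal W$, the posterior is a Gaussian law with precision $3I$, conditioned on $K$.

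In $\mathcal T$, the data form $\nu=N/(p_1p_2)$ independent matrices $X_t\sim\gamma_{I+H_1,I+H_2}$. The posterior is proportional to $1_K(u)\exp\{y^\top u-u^\top(3I+J)u/2\}$, where $y$ is a function of the data and
$$J=\begin{pmatrix}0&\Phi\\\Phi^\top&0\end{pmatrix},\qquad\Phi_{ef}=\frac1{2\sqrt{n_1n_2}}\sum_{t=1}^\nu\operatorname{tr}(L_eX_tL_fX_t^\top).$$

Write $\Sigma_m=(I+H_m)^{-1}$. Given $u$, each summand has mean $\operatorname{tr}(L_e\Sigma_1)\operatorname{tr}(L_f\Sigma_2)$. Its variance is $2\operatorname{tr}\{(L_e\Sigma_1)^2\}\operatorname{tr}\{(L_f\Sigma_2)^2\}$, which lies in $[c,C]$. Since $n_1n_2=N\nu$ and $\|\Sigma_m-I\|_F\le2\|H_m\|_F$,
$$\frac cN\le\operatorname{Var}(\Phi_{ef}\mid u)\le\frac CN,\qquad\|\mathrm E(\Phi\mid u)\|_F^2\le\frac{C\|u_1\|^2\|u_2\|^2}{N^2}.$$
Thus $\mathrm E(\|\Phi\|_F^2\mid u)\ge c\zeta^2$ and $\mathrm E\|\Phi\|_F^2\le C\zeta^2$.

The entries of $\Phi$ are quadratic in Gaussian variables. Hypercontractivity therefore gives $\mathrm E(\|\Phi\|_F^4\mid u)\le81\{\mathrm E(\|\Phi\|_F^2\mid u)\}^2$. By the Paley–Zygmund and Markov inequalities,
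$$P(c\zeta\le\|\Phi\|_F\le1)\ge1/324-C\zeta^2. \tag{A.9}$$

On the event $\|\Phi\|_F\le1$ we have $3I+J\succeq2I$. The posterior in $\mathcal T$ is then also a Gaussian law conditioned on $K$. In either experiment, let $\mu$ denote the unconditioned Gaussian law. Its distance from the posterior is $\mu(K^c)$, which we now bound.

The distance from $K_0$ to $K^c$ is at least $t_0=\eta\sqrt{\min(n_1,n_2)/8}$. Apply (F1) under $\mu$ to $g(u)=\{1-\operatorname{dist}(u,K_0)/t_0\}_+$. This gives
$$\mu(K_0)\mu(K^c)\le\operatorname{Var}_\mu g\le\mu(K)/t_0^2 .$$
Dividing by $\mu(K)$ shows that $\mu(K^c)\le t_0^{-2}+\pi(K_0^c\mid\text{data})$. By (A.6) and (A.7),
$$\mathrm E\,\mu(K^c)\le C\zeta^2, \tag{A.10}$$
where in $\mathcal T$ the expectation is restricted to $\|\Phi\|_F\le1$.

*Step 4. The decision problem.* An action consists of a center $z$ and a set $\mathcal B=\{x:x^\top Wx\le1\}$ with $W\succeq0$. With $\mu_0=\mathcal N(0,I/3)$, its gain is
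$$1\{u-z\in\mathcal B\}-\mu_0(\mathcal B)\in[-1,1].$$

In $\mathcal W$, the law $\mu$ is a translate of $\mu_0$. Translating a symmetric convex set cannot increase its $\mu_0$-measure (Anderson 1955). Every action therefore has expected gain at most zero under $\mu$. By (A.10), the Bayes gain is at most $C\zeta^2$.

In $\mathcal T$, take $W=0$, which gains zero, unless $0<\|\Phi\|_F\le1$. In that case let $z$ be the mean of $\mu$, let $J_+$ be the positive part of $J$, and take
$$\mathcal B=\{x:x^\top J_+x\le\log|I+J_+/3|\}.$$
This is the set on which the density of $\mu_+=\mathcal N(0,(3I+J_+)^{-1})$ is at least that of $\mu_0$. Membership in $\mathcal B$ depends only on the projection onto the range of $J_+$. That projection has the same law under $\mu_+$ as under the centered version of $\mu$. The expected gain under $\mu$ is therefore $\mathrm{TV}(\mu_+,\mu_0)$. By (F4), this is at least $\|J_+\|_F/300=\|\Phi\|_F/300$. By (A.9) and (A.10), the Bayes gain is at least $c\zeta-C\zeta^2$.

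Returning to the original experiments by (A.8), and noting that the gain has range of length two, we obtain
$$2\Delta(\mathcal T,\mathcal W)\ge c\zeta-C\zeta^2-C\zeta/\sqrt{j_1}.$$
The right side is at least $c\zeta/2$ when $c_1$ is small and $C_*$ is large. The theorem now follows from (A.6). □

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Part (i) holds because Markov kernels do not increase total variation.

For (ii), the minimax risks in $\mathcal W$ and $\mathcal W_m$ are equal. One inequality follows by ignoring the other samples, and the other by fixing the other parameters. Now use $\Delta(\mathcal T,\mathcal W)\le\varepsilon$.

For (iii), Algorithm 1 is a bijection, and its noise is independent of $\theta$ and the data. So the true posterior given $Y=(Y_1,\ldots,Y_M)$ equals the posterior given the tensors. The joint law of $(\theta,Y)$ is within $\varepsilon$ of $\pi(d\theta)Q_\theta(dY)$, whose posterior is the stated product. The two marginal laws of $Y$ are also within $\varepsilon$. The triangle inequality gives the bound $2\varepsilon$. □

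*Proof of Corollary 2.* We use the following consequence of He & Cheng (2026, Corollary 1). Suppose that $M$ is fixed and $N/\max_mp_m^2\to\infty$. Then, uniformly in $\theta$ and with probability tending to one, the maximum likelihood estimator exists and its suitably scaled factors $\check\Omega_m$ satisfy $\frac12\check\Omega_m\preceq\Omega_m\preceq2\check\Omega_m$.

Our assumption implies $N/p_1^2\to\infty$. Since $n\ge4$, each pilot batch can be divided into two groups, each holding at least a seventh of the full sample. Compute $\check\Omega_m$ from the first group. For oracle data use the inverse sample covariance matrix, which has the same property by (F3).

Whiten the second group by the $\check\Omega_m$. With probability tending to one, its precision factors have eigenvalues in $[1/2,2]$. Apply the estimator of Section A.3 with $d_m=p_m-1$ and $\kappa=2$, and undo the whitening. Since $\rho$ is invariant under congruence, (C1) holds with $R_m=Cp_m^2$ and $\alpha\to0$. Theorem 1 gives $\varepsilon\to0$.

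The converse follows from Theorem 3 with $d_m=p_m-1$, because restricting the parameter set cannot increase $\Delta$. □
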